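# Quadratic Programming with Infinitely Many Extreme Points: Finite Algorithms for Indicators and Rough Kernels under White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek the point nearest to given data in the convex or conical hull of an infinite compact set $A$ in Hilbert space, the data being a signal plus Gaussian white noise. For two classes of sets we prove that the noise makes this problem exactly finite. They are the indicators of a Vapnik–Chervonenkis class, and the translates of a kernel on the $m$-dimensional torus whose Fourier coefficients have exact order $|n|^{-\theta-m/2}$, $0<\theta<1$. Almost surely, one finite subset of $A$ carries all solutions up to a given mass for a whole ball of signals at once (bounded functions, respectively convolved measures), so that continuation and exchange methods terminate. For the kernels, the expected number of breakpoints of the cone problem along a fixed segment of suitably regular direction is polynomial in the inverse noise level, uniformly in the number of extreme rays. For $1<\theta\le2$ and a nonconstant direction, it is instead $h^{-(\theta-1)+o(1)}$ on a grid of mesh $h$. As a by-product, the shocks of Burgers' equation with fractional Brownian initial potential are locally finite in every dimension.

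## 1. Introduction

Let $H$ be a real separable Hilbert space and $\xi$ white noise on it, that is, the centred Gaussian process with $E\,\xi(u)\xi(v)=(u,v)$. Let $A\subset H$ be a compact set on which $\xi$ has a continuous version. We observe $d=f+\varepsilon\xi$, where $f\in H$ and $\varepsilon>0$. This means that we know the numbers $(d,a)=(f,a)+\varepsilon\xi(a)$. For a measure $\mu$ on $A$ put

$$x_\mu=\int a\,d\mu(a),\qquad J(\mu)=\tfrac12\|x_\mu\|^2-\int(d,a)\,d\mu(a),$$

and consider

$$\inf\{J(\mu):\mu\ge0,\ \mu(A)=1\},\tag{I}$$

$$\inf\{J(\mu):\mu\ge0,\ \mu(A)<\infty\}.\tag{II}$$

For finite $A$ these problems ask for the point of $\operatorname{conv}(A)$ or $\operatorname{cone}(A)$ nearest to $d$. PHILIP [1] solved them by moving the data along a line and following the solution, which is affine between finitely many breakpoints. His motive was the reconstruction of a positive measure from measurements, where $A$ is a continuum. His termination proof needs $A$ to be finite, so the continuum had to be replaced by a finite subset, at the price of an error [2]. The cost of the method was studied only by experiment.

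We shall show that no such error need be made when $A$ has *corners*, in a sense defined in section 3. The results are as follows.

* If $A$ has corners, then almost surely a single finite subset carries all solutions up to a given mass, for all signals satisfying a given Lipschitz bound. Continuation and exchange methods then reach the exact solution in finitely many steps (Theorem 1; the points of $A$ must satisfy a Lipschitz bound too). This covers indicators of VC classes and kernels with Fourier coefficients of exact order $|n|^{-\theta-m/2}$, $0<\theta<1$. In both cases the subset has expected size polynomial in $1/\varepsilon$.
* For these kernels, the path of (II) along a fixed segment, whose direction satisfies a Hölder condition, has $O(\varepsilon^{-1-m/(m+\theta)}\log^2(1/\varepsilon))$ breakpoints in expectation. The bound holds for the continuum and for every discretization (Theorem 2).
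* For $\theta>1$ no such uniform bound exists. For $1<\theta\le2$ and nonconstant directions we find the exact power of the mesh (Theorem 3).

Solution paths of this kind can be exponentially long; see MAIRAL and YU [3]. Polynomial bounds are known when the generators themselves are randomly perturbed [4, 5], and they grow with the number of generators. Here the generators are fixed, and the only randomness is the measurement noise. For smooth kernels, under nondegeneracy hypotheses, exchange methods converge linearly [6], and finite termination has been obtained by adding nonconvex steps that move the atoms [7].

Sparsity of the solution for *one* signal is not what is new here. See TSIRELSON [8] and MEYER and WOODROOFE [9] for least squares, and [10, 11] for mixture likelihoods. Termination requires control of a continuum of problems at once. The closest results we know concern one-dimensional Brownian motion, whose contact sets with parabolas (GROENEBOOM [12]) and with its Lipschitz minorant (ABRAMSON and EVANS [13]) are discrete. Those proofs use the Markov property. Ours does not, and section 9 extends the discreteness to every Hurst index and dimension.

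**Remark 1.** Put $r(a)=(d-x_\mu,a)$. By convexity, a probability measure $\mu$ solves (I) if and only if it is carried by the maximum points of $r$. A measure $\mu\ge0$ solves (II) if and only if $r\le0$, with equality on its support. Problem (I) has a solution by compactness, and in both problems $x_\mu$ is unique.

**Remark 2.** We count steps. A step includes a search over $A$, whose cost is not considered.

**Remark 3.** We use freely the Cameron–Martin formula, Gaussian concentration, Dudley's entropy bound and the Itô–Nisio theorem; see [14]. By the last of these, the continuous version of $\xi$ almost surely respects all linear relations among points of $A$.

## 2. A General Outline of the Method

A point used by one of the algorithms maximizes the noise plus a function that is smoother than the noise. If $A$ has corners, a single shift of the noise, depending only on that point, dominates all such functions. After the shift, the point maximizes the noise itself. These events are disjoint for different points, so the expected number of candidates is at most the integral of the largest density of a shift. This is carried out in sections 3 and 4.

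To count breakpoints, we bound the probability of crossing the walls of a cell by pushing the cell into itself (section 5). For convolution kernels the push is built from bumps placed between the atoms (sections 6 and 7).

## 3. The Finite Set of Candidates

We need the following definitions.

1. For $v\in H$ put $p_v=\exp(\xi(v)-\frac12\|v\|^2)$. This is the density of the shifted noise $\xi+v$ with respect to $\xi$.

2. For $D\subset H$ put
$$g(D)=\sup_F E\max_{v\in F}\xi(v),\qquad \Phi(D)=\sup_F E\max_{v\in F}p_v,$$
where $F$ runs over the finite subsets of $D$. If $g(D)<\infty$, then $D$ is bounded. $\Phi$ is the Wills functional, or Shtarkov integral [8, 15, 16].

3. Let $\rho$ be a metric on $A$ that is continuous in the norm topology. We say that $A$ *has corners* with respect to $\rho$ if there is a family $W=\{w_a:a\in A\}\subset H$ with $g(W)<\infty$ and
$$(w_a,a-a')\ge\rho(a,a')\qquad(a,a'\in A).\tag1$$

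4. For $b\in H$, let $[b]$ be the Lipschitz constant of $a\mapsto(b,a)$ with respect to $\rho$. Put $\Lambda=\sup_{a\in A}[a]$.

5. For $F\subset A$ and $L>0$ put
$$V_F(L)=\{a\in F:\ \xi(a')-\xi(a)\le L\rho(a,a')\text{ for all }a'\in F\},$$
and write $V(L)=V_A(L)$.

The first proposition is known (cf. [16]). The second adapts the classical formula for the success probability of maximum likelihood decoding.

**Proposition 1.** *If $D$ is the union of $N$ sets $D_i$ of diameter at most $\Delta$ with $g(D_i)\le g_0$, then $\Phi(D)\le N\exp(g_0+\Delta^2/2)$.*

*Proof.* Clearly $\Phi(D)\le\sum_i\Phi(D_i)$. Fix $u\in D_i$. Since $p_v(\xi)=p_u(\xi)\,p_{v-u}(\xi-u)$, the Cameron–Martin formula gives $\Phi(D_i)=\Phi(D_i-u)$. For finite $F\subset D_i$, Gaussian concentration gives $E\exp\max_{v\in F}\xi(v-u)\le\exp(g_0+\Delta^2/2)$. QED.

**Proposition 2.** *If* (1) *holds and $F\subset A$ is finite, then $E|V_F(L)|\le\Phi(LW)$.*

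*Proof.* Let $C_a$ be the event that $a$ maximizes $\xi$ on $F$. These events are disjoint up to null sets. If $a\in V_F(L)$, then by (1)

$$\xi(a')+L(w_a,a')\le\xi(a)+L(w_a,a)\qquad(a'\in F),$$

so $a$ maximizes $\xi+Lw_a$ on $F$. Hence

$$\sum_{a\in F}P(a\in V_F(L))\le\sum_{a\in F}E\,[1_{C_a}\,p_{Lw_a}]\le E\max_{a\in F}p_{Lw_a}.\qquad\text{QED.}$$

By the *exchange method* for (I) we mean the following. Start with one point of $A$. Solve (I) on the points collected so far. Stop if the result is optimal on $A$. Otherwise add a maximum point of $r$ and repeat.

**Theorem 1.** *Let $A$ have corners. Then*

$$E|V(L)|\le\Phi(2LW)<\infty\qquad(L>0),\tag2$$

*so almost surely all the sets $V(L)$ are finite. Suppose also that $\Lambda<\infty$. Then almost surely the following hold simultaneously for all $\varepsilon>0$, $M\ge1$ and $f$ with $[f]\le M$, where $V=V(M(1+\Lambda)/\varepsilon)$.*

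1. *Every solution of* (I), *and every solution of* (II) *of mass at most $M$, is carried by $V$.*
2. *If $[f+b]\le M$, the solution $x(\lambda)$ of* (I) *for the data $d+\lambda b$, $0\le\lambda\le1$, is piecewise affine with finitely many breakpoints. The same holds for* (II) *if it has solutions of mass at most $M$ along the segment.*
3. *The exchange method solves* (I) *exactly after adding at most $|V|$ points.*

*Proof.* Let $F_j$ be increasing finite sets whose union is dense in $A$. Given $a\in V(L)$, consider the continuous function

$$a'\mapsto\xi(a')-2L\rho(a,a').$$

It is at most $\xi(a)-L\rho(a,a')$, so $a$ is its only maximum point on $A$. Let $a^j$ maximize it on $F_j$. By compactness $a^j\to a$, and by the triangle inequality $a^j\in V_{F_j}(2L)$. Finitely many distinct points $a$ give distinct points $a^j$ for large $j$. Thus

$$|V(L)|\le\liminf_j|V_{F_j}(2L)|,$$

and (2) follows from Fatou's lemma and propositions 2 and 1. Since $V(L)$ increases with $L$, one null set serves for all $L$.

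Now let $\mu$ have total variation at most $M$, so that $[f-x_\mu]\le M(1+\Lambda)$. If $a$ maximizes $r=(d-x_\mu,\cdot)$, then

$$\varepsilon(\xi(a')-\xi(a))\le(f-x_\mu,a-a')\le M(1+\Lambda)\rho(a,a')$$

for all $a'$. Hence $a\in V$. With Remark 1 this gives assertion 1.

In assertion 2 we have $[f+\lambda b]\le M$ throughout. By assertion 1 and Remark 3, $x(\lambda)$ is the projection of a line segment in $\operatorname{span}V$ on $\operatorname{conv}(V)$, or on $\operatorname{cone}(V)$. Such a projection has finitely many affine pieces [1, sections 3 and 7].

In assertion 3, a point is added only when $r$ is larger there than at all the points already collected. It is therefore new, and it lies in $V$. QED.

Note: For given data, assertions 1 and 3 hold with $V$ replaced by its subset

$$\{a:(d,a'-a)\le M\Lambda\rho(a,a')\text{ for all }a'\in A\},$$

which is defined by the data alone. Also, every $a\in V(L)$ solves (I) for some signal, namely $f=a+\varepsilon Lw_a$.

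## 4. Two Classes of Sets with Corners

**Proposition 3.** *Let $H=L^2(\nu)$ for a probability measure $\nu$, and let $A$ consist of indicator functions. Then $A$ has corners with respect to the $L^1$ distance, $[b]\le\|b\|_\infty$, and $\Lambda\le1$. If $A$ is the closure of a class of VC dimension $v$, then*

$$E|V(L)|\le CL^{2v}\exp(C\sqrt{\log L})\qquad(L\ge2),$$

*where $C$ depends only on $v$.*

*Proof.* For indicators, $(2a-1)(a-a')=|a-a'|$. Thus $w_a=2a-1$ satisfies (1), and $g(W)=2g(A)$ is finite because $\xi$ is continuous on $A$. The bounds on $[b]$ and $\Lambda$ are immediate.

A class of VC dimension $v$ is covered by $C\delta^{-2v}$ balls of $L^2$ radius $\delta\le1$ (HAUSSLER [17]). Its closure is therefore compact, and $\xi$ is continuous on it by Dudley's bound. Divide it into $CL^{2v}$ parts of diameter at most $1/L$. By Dudley's bound each part has $g\le CL^{-1}\sqrt{\log L}$. Now use (2) and proposition 1. QED.

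We turn to deconvolution. Let $H=L^2(\mathbb R^m/\mathbb Z^m)$, and let $|\cdot|$ denote the maximum norm, both for frequencies and for distances on the torus. Let $\kappa$ be a real kernel with

$$c\,(1+|n|)^{-\theta-m/2}\le|\hat\kappa(n)|\le C(1+|n|)^{-\theta-m/2}\qquad(n\in\mathbb Z^m),\tag3$$

where $\theta>0$. Put $a_t=\kappa(\cdot-t)$ and $A=\{a_t:t\in T\}$, where $T$ is any nonempty closed subset of the torus. The periodized one-sided exponential ($m=1$) and the Green function of $1-\Delta$ ($m=3$) both have $\theta=\frac12$.

Write $X(t)=\xi(a_t)$ and $G(t)=(a_0,a_t)$. The letters $c,C$ denote positive constants that do not depend on $T$. We record three consequences of (3).

First, Parseval's formula gives

$$\|a_s-a_t\|\le C|s-t|^{\min(\theta,1)}\qquad(\theta\ne1).\tag4$$

Second, $v\mapsto(v,a_\cdot)$ is an isomorphism of $H$ onto the Sobolev space of order $\theta+m/2$. Fix a smooth $\chi\ge0$ on $\mathbb R^m$ that equals 1 for $|x|\le1$ and 0 for $|x|\ge2$. By scaling, for every $z$ and $0<\delta\le\frac18$ there is a *bump* $v_{\delta,z}\in H$ with

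$$(v_{\delta,z},a_t)=\delta^\theta\chi((t-z)/\delta),\qquad\|v_{\delta,z}\|\le C.\tag5$$

Taking $z=s$ and $\delta=|s-t|/4$, we get $\|a_s-a_t\|\ge c|s-t|^\theta$.

Third, the constant function $e=1/\hat\kappa(0)$ has $(e,a_t)=1$, so $\mu(A)\le\|e\|\,\|x_\mu\|$. Hence (II) has a solution. It is unique, since no $\hat\kappa(n)$ vanishes, and for the same reason the $a_t$ are linearly independent. The solution has $\|x_\mu\|^2=\int(d,a)\,d\mu$, so

$$\mu(A)\le\|e\|^2\max_t|(d,a_t)|.\tag6$$

**Proposition 4.** *Let* (3) *hold with $0<\theta<1$. Fix $\alpha$ with $\theta<\alpha<\min(2\theta,1)$, and put $\gamma=\alpha-\theta$. Then $A$ has corners with respect to $\rho(a_s,a_t)=|s-t|^\alpha$, we have $\Lambda\le C$, and*

$$E|V(L)|\le CL^{m/\gamma}\qquad(L\ge1).$$

*Proof.* Since $\sum|n|^\alpha|\hat\kappa(n)|^2<\infty$, the function $G$ is Hölder continuous of order $\alpha$. This gives $[a_t]\le C$ for every $t$.

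Put $\psi(t)=(\sum_i\sin^2\pi t_i)^{\alpha/2}$, so that $\psi(t)\ge|t|^\alpha$. Away from 0 this function is smooth, with derivatives of order $j$ bounded by $C_j|t|^{\alpha-j}$. A dyadic decomposition therefore gives $\hat\psi(n)=O(|n|^{-m-\alpha})$.

Define $w$ by $(w,a_t)=-\psi(t)$. By (3), $\hat w(n)=O(|n|^{-\gamma-m/2})$. The translates $w_s=w(\cdot-s)$ satisfy

$$(w_s,a_s-a_t)=\psi(t-s),\qquad\|w_s-w_t\|\le C|s-t|^\gamma,$$

the second relation being (4) for the kernel $w$. Thus (1) holds, and $g(W)<\infty$ by Dudley's bound.

Divide the torus into $CL^{m/\gamma}$ cubes of side at most $L^{-1/\gamma}$. The corresponding parts of $2LW$ have bounded diameter and, by Dudley's bound, bounded $g$. Apply (2) and proposition 1. QED.

In particular, Theorem 1 applies to every signal obtained by convolving $\kappa$ with a finite signed measure. By (6), its condition on the mass holds for $M$ large enough.

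## 5. The Number of Breakpoints for a Finite Set

In this section $a_1,\dots,a_N$ are any linearly independent vectors, and $f,b\in H$ are fixed. Let $x(\lambda)$ solve (II) for the data $d+\lambda b$, and let $K(\lambda)$ be the set of indices with positive weight. Let $S$ be the number of breakpoints of $x(\lambda)$ in $0<\lambda<1$. For an index set $K$, let $\Pi_K$ be the orthogonal projection on the span of the $a_i$, $i\in K$, and put $b_K=b-\Pi_Kb$.

The idea of bounding the surface of a cone by translating it inward is used by DADUSH and HÄHNLE [18] for the shadow simplex method. Their cones are wide. Ours may be arbitrarily thin, and we translate only the factor orthogonal to the active generators.

**Proposition 5.** *Suppose that for each $K$ there is a vector $v_K\in H$ with*

$$(v_K,a_i)=0\quad(i\in K),\qquad(v_K,a_j)\ge|(b_K,a_j)|\quad(j\notin K).\tag7$$

*Then*

$$ES\le\varepsilon^{-1}\int_0^1E\,|\xi(v_{K(\lambda)})|\,d\lambda.$$

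*Proof.* Let $H_0$ be the span of all the $a_j$, and let $y(\lambda)$ be the component of $d+\lambda b$ in $H_0$. It has a Gaussian density $\varphi_\lambda$ with covariance $\varepsilon^2I$.

The points of $H_0$ whose solution has index set $K$ form a simplicial cone $B(K)$, on which the solution is $\Pi_Ky$. This cone is described by two groups of conditions: the coefficients of $\Pi_Ky$ are positive, and

$$(y,u_j)\le0\quad(j\notin K),\qquad\text{where }u_j=a_j-\Pi_Ka_j.$$

Let $F(K,j)$ be the closed facet on which $(y,u_j)=0$. The facet on which the coefficient of $a_i$ vanishes is $F(K\setminus\{i\},i)$. Thus at every breakpoint $y(\lambda)$ lies on some $F(K,j)$.

Almost surely the segment meets each facet at most once. By a change of variables, it meets $F(K,j)$ with probability

$$\int_0^1\int_{F(K,j)}\frac{|(b,u_j)|}{\|u_j\|}\,\varphi_\lambda\,d\sigma\,d\lambda,$$

where $\sigma$ is surface measure. By (7),

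$$|(b,u_j)|=|(b_K,a_j)|\le(v_K,a_j)=(v_K,u_j).$$

Let $v$ be the component of $v_K$ in $H_0$. The normals of the remaining facets of $B(K)$ lie in the range of $\Pi_K$, so they are orthogonal to $v$. The divergence theorem gives

$$\sum_{j\notin K}\int_{F(K,j)}\frac{(v,u_j)}{\|u_j\|}\,\varphi_\lambda\,d\sigma=\int_{B(K)}(v,\nabla\varphi_\lambda)=-\varepsilon^{-1}E\,[\xi(v)\,1_{K(\lambda)=K}].$$

On the right we may replace $v$ by $v_K$, because $\xi(v_K-v)$ is centred and independent of $y(\lambda)$. Sum over $K$ and integrate over $\lambda$. QED.

## 6. The Cone Problem for Rough Kernels

We return to a kernel satisfying (3), with $\theta\ne1$. Assume $\|f\|,\|b\|\le M$ and $0<\varepsilon\le\frac12$. Constants may now depend on $M$.

In the next two propositions $T$ is finite and $\lambda\in[0,1]$ is fixed. We regard $K=K(\lambda)$ as a subset of $T$ and put $k=|K|$. Let $\delta(K)$ be the least distance between two points of $K$, with $\delta(K)=\frac12$ if $k\le1$. For $R\ge2$, let $Q_R$ be the projection on the frequencies $|n|>R$, and put $q_R=\operatorname{tr}(Q_R\Pi_K)\ge0$.

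**Proposition 6.** *We have*

$$k\le(2R+1)^m+q_R,\qquad Eq_R\le C\varepsilon^{-1}R^{-\theta}\sqrt{\log R},\tag8$$

$$Ek\le C\varepsilon^{-m/(m+\theta)}\sqrt{\log(1/\varepsilon)}.\tag9$$

*If $\theta<1$, then also*

$$P(\delta(K)\le\delta)\le C\varepsilon^{-1}\delta^{\theta/2}\qquad(\delta>0).\tag{10}$$

*Proof.* The first inequality holds because $k=\operatorname{tr}\Pi_K$ and $I-Q_R$ has rank at most $(2R+1)^m$.

The solution $x=\sum\mu_ta_t$ is a Lipschitz function of the noise, with derivative $\varepsilon\Pi_K$ almost everywhere. Gaussian integration by parts, as in [9], gives

$$\varepsilon Eq_R=E\sum_t\mu_t\,\xi(Q_Ra_t)\le E\,[\mu(A)\max_t|\xi(Q_Ra_t)|].$$

By (6), $\mu(A)$ is bounded in mean square. The part of $X$ with frequencies $2^j<|n|\le2^{j+1}$ is a Gaussian trigonometric polynomial of variance $O(2^{-2j\theta})$. By Bernstein's inequality its maximum is comparable to its maximum over $C2^{jm}$ grid points, and so has root mean square $O(2^{-j\theta}\sqrt{j+1})$. Summing over the blocks above $R$ gives (8). The choice $R=2\varepsilon^{-1/(m+\theta)}$ gives (9).

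Let $\theta<1$, and let $s\ne t$ be points of $K$ with $|s-t|\le c_0/R$. If $c_0$ is small enough, then

$$\|(I-Q_R)(a_s-a_t)\|^2\le C|s-t|^2R^{2-2\theta}\le\tfrac12\|a_s-a_t\|^2.$$

The range of $\Pi_K$ then contains a unit vector $u$ with $\|Q_Ru\|^2\ge\frac12$, so $q_R\ge\frac12$. Markov's inequality with $R=c_0/\delta$ proves (10) for $\delta\le c_0/2$. For larger $\delta$ it is trivial. QED.

For nonempty $K$ and $n\ge3$ define

$$c_n(K)=2^{n\theta}\max\{|(b_K,a_t)|:t\in T,\ 4\cdot2^{-n}\le\operatorname{dist}(t,K)<8\cdot2^{-n}\}.$$

Put $c_n(K)=0$ if there is no such $t$ or if $K$ is empty. Since $(b_K,a_s)=0$ for $s\in K$ and $\|b_K\|\le M$, (4) gives

$$c_n\le C\quad(\theta<1),\qquad c_n\le C2^{n(\theta-1)}\quad(\theta>1).\tag{11}$$

**Proposition 7.** *There are vectors $v_K$ satisfying* (7), *not depending on $\lambda$, such that*

$$E|\xi(v_K)|\le C+C\sum_{n\ge3}\sqrt n\;E[c_nk].$$

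*Proof.* For empty $K$ take $v_K=M\|\kappa\|e$. Otherwise let $D_n$ be the set of points $z$ of the grid of mesh $2^{-n}$ with

$$3\cdot2^{-n}\le\operatorname{dist}(z,K)\le9\cdot2^{-n}.$$

Then $|D_n|\le\min(19^mk,2^{nm})$. Put

$$v_K=\sum_{n\ge3}c_n(K)\sum_{z\in D_n}v_{2^{-n},z}.$$

The sum is finite because $T$ is finite. By (5), each term is nonnegative on $A$ and vanishes on $K$. Each $t\in T\setminus K$ occurs in the definition of one $c_n$, and the grid point $z$ nearest to $t$ belongs to the corresponding $D_n$. That term alone contributes $c_n2^{-n\theta}\ge|(b_K,a_t)|$. This proves (7).

Let $Y_n$ be the maximum of $|\xi(v_{2^{-n},z})|$ over all $2^{nm}$ grid points. The variances are bounded, so for a large constant $C_1$

$$E(Y_n-C_1\sqrt n)_+\le C2^{-n(m+\theta+1)}.$$

For nonempty $K$ we have $|\xi(v_K)|\le\sum_nc_n|D_n|Y_n$, and by (11)

$$c_n|D_n|Y_n\le C\sqrt n\,c_nk+C2^{n(\theta+m)}(Y_n-C_1\sqrt n)_+.$$

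Take expectations and sum. QED.

**Theorem 2.** *Let* (3) *hold with $0<\theta<1$, and let $[\,\cdot\,]$ refer to the metric of proposition 4. Let $f,b$ be fixed, with $\|f\|,\|b\|,[b]\le M$, and let $0<\varepsilon\le\frac12$. For every nonempty closed $T$, finite or not, the solution of* (II) *for the data $d+\lambda b$, $0\le\lambda\le1$, is almost surely piecewise affine. Its number of breakpoints satisfies*

$$ES\le C\,\varepsilon^{-1-m/(m+\theta)}\log^2(1/\varepsilon),$$

*where $C$ depends only on $\kappa$, $\alpha$ and $M$.*

*Proof.* First let $T$ be finite, and write $\delta=\delta(K)$. Expand $\Pi_Kb=\sum_{s\in K}\beta_sa_s$. The inner product with the bump $v_{\delta/4,s}$ shows that $|\beta_s|\le C\delta^{-\theta}$. Since $k\le\delta^{-m}$ and $\Lambda\le C$, we get $[b_K]\le C\delta^{-m-\theta}$. Hence

$$c_nk\le C\delta^{-2m-\theta}2^{-n\gamma}.$$

Define $\delta_n$ by $\delta_n^{2m+\theta}=2^{-n\gamma/2}$. On the event $\delta>\delta_n$ we have $c_nk\le C2^{-n\gamma/2}$. On the complementary event we use $c_n\le C$. By (8) and (10), with $R=2\delta_n^{-\theta/(4m)}$,

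$$E[k\,1_{\delta\le\delta_n}]\le(2R+1)^mP(\delta\le\delta_n)+Eq_R\le C\varepsilon^{-1}\big(\delta_n^{\theta/4}+R^{-\theta/2}\big).$$

Altogether

$$E[c_nk]\le C\min(Ek,\ \varepsilon^{-1}2^{-cn}).$$

Use the first bound for $n\le C\log(1/\varepsilon)$ and the second for larger $n$. By (9) and proposition 7,

$$E|\xi(v_K)|\le C\varepsilon^{-m/(m+\theta)}\log^2(1/\varepsilon),$$

and proposition 5 gives the result.

For general $T$, take increasing finite sets $T_j$ whose union is dense in $T$. Denote their paths by $x_j$ and their numbers of breakpoints by $S_j$. The masses are bounded by (6), $J$ is weakly continuous on measures of bounded mass, and the solution on $T$ is unique. Hence $x_j(\lambda)\to x(\lambda)$ for every $\lambda$.

By Fatou's lemma, $E\liminf S_j$ satisfies the stated bound. For almost every $\xi$ we can choose a subsequence along which $S_j$ equals this lower limit and the breakpoints converge. The $x_j$ are $M$-Lipschitz in $\lambda$. So $x$ is continuous, and it is affine between the limits of the breakpoints. Thus $S\le\liminf S_j$. QED.

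## 7. The Cone Problem for Smoother Kernels

For $\theta>1$ and infinite $T$, the hypotheses of Theorem 1 cannot both hold. Indeed, $\Lambda<\infty$ forces

$$\rho(a_s,a_t)\ge\Lambda^{-1}\max_{u\in T}|G(s-u)-G(t-u)|.$$

When $T$ is the whole torus, the right side is at least $c|s-t|$, as the first Fourier coefficients of $G$ show. Since $X$ is now Lipschitz, $V(L)=A$ for large $L$. This argument covers only the whole torus, and we claim the opening statement in that case only.

The next theorem shows that the number of breakpoints also ceases to be bounded. The exponent $\theta-1$ is the dimension found by SINAI [19] and MOLCHAN [20] for the regular points of the one-dimensional Burgers equation. The use of Hölder continuity for the lower bound is familiar from that problem.

**Theorem 3.** *Let* (3) *hold with $\theta>1$, and let $T$ be the grid of mesh $h$, where $1/h$ is an integer. Fix $0<\varepsilon\le\frac12$ and $f,b\in H$, with $b$ nonconstant. For every $0<\eta<\min(\theta-1,1)$ and all small $h$,*

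$$c\,h^{-\eta}\le ES\le C\,h^{-(\theta-1)}\sqrt{\log(1/h)},$$

*with constants independent of $h$. In particular $ES=h^{-(\theta-1)+o(1)}$ for $1<\theta\le2$.*

*Proof.* We have $c_n=0$ unless $8\cdot2^{-n}>h$. The upper bound therefore follows from (9), (11) and propositions 5 and 7.

For the lower bound, we first show that a single atom has probability bounded away from zero. Choose $\ell>0$ so that the maximum of $X$ on the torus is at most $\ell$ with probability at least $\frac12$. For $t\in T$ put

$$X^t(s)=X(s)-X(t)\frac{G(s-t)}{G(0)},\qquad\Gamma^t(s)=1-\frac{G(s-t)}{G(0)}\ge0.$$

The process $X^t$ is independent of $X(t)$. By Remark 1, the data $\varepsilon(\xi-\ell e)$ give $K=\{t\}$ exactly when

$$X(t)>\ell\qquad\text{and}\qquad X^t\le\ell\,\Gamma^t\text{ on }T.$$

The second condition holds whenever $t$ maximizes $X$ on $T$ and $X(t)\le\ell$. By translation invariance it has probability at least $h^m/2$. Hence, for these data,

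$$P(K=\{t\})\ge\tfrac12h^mP(X(0)>\ell).$$

The function $\beta(t)=(b,a_t)$ is continuously differentiable and nonconstant, so $|\nabla\beta|\ge c$ on some cube $U$. Summing over $t\in T\cap U$, we see that for small $h$ the set $K$ is a single point of $U$ with probability at least $c$.

A shift of $\xi$ by $v$ turns a probability $P_0$ into one that is at least $P_0^2\exp(-\|v\|^2)$, by the Cameron–Martin formula and the Cauchy–Schwarz inequality. So there is a $p>0$ such that, for the data $d+\lambda b$,

$$P(K(\lambda)\text{ is a single point of }U)\ge p\qquad(0\le\lambda\le1).\tag{12}$$

Next we show that such an index set is short-lived. The block estimates in the proof of proposition 6 show that $X\in C^{1,\eta}$ almost surely. Restrict attention to an event of probability at least $1-p/2$ on which its norm in this space is at most a constant. By (6) and the Sobolev embedding, the functions

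$$r_\lambda(s)=(d+\lambda b-x(\lambda),a_s)$$

are then bounded in $C^{1,\eta}$. If $K(\lambda)=\{t\}$, then $r_\lambda$ vanishes at $t$ and is nonpositive at the neighbouring grid points. Therefore $|\nabla r_\lambda(t)|\le Ch^\eta$.

Now $x(\lambda)$ is a multiple of $a_t$, and $\nabla G(0)=0$. Thus $\nabla r_\lambda(t)$ equals $\lambda\nabla\beta(t)$ plus a vector independent of $\lambda$. For $t\in U$, the interval on which $K(\lambda)=\{t\}$ consequently has length at most $Ch^\eta$.

By (12), these intervals have expected total length at least $p/2$ on our event. The weights are affine on each piece of the path, so two such intervals of positive length cannot lie in the same piece. Hence $ES+1\ge ch^{-\eta}$. QED.

Note: We leave open the borderline $\theta=1$, the exact exponent for $\theta>2$, and the best power of $\varepsilon$ in Theorem 2. Analytic kernels do not satisfy (3).

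## 8. The Starting Point

Let $0<\theta<1$ and $[f]<\infty$. The method of [1] starts from a point of the hull. The direction of its line then contains the noise, and our theorems do not apply to it. We use instead the line $d-\lambda e$, for which $[e]=0$.

For $\lambda\ge\max_t(d,a_t)$ the solution of (II) is zero. Decreasing $\lambda$ to 0 traces the path of nonnegative least squares with the penalty $\lambda\mu(A)$. By (6) and Theorem 1, this path reaches the exact solution of (II) after finitely many breakpoints, almost surely.

If $\|f\|\le M$, the fixed value $\lambda=M\|\kappa\|+1$ is a valid start except with probability $C\exp(-c/\varepsilon^2)$. Theorem 2 bounds the expected number of breakpoints between this value and 0.

The same line solves (I). The mass $(e,x(\lambda))$ is continuous in $\lambda$. It tends to infinity as $\lambda\to-\infty$, because $(x(\lambda),a_t)\ge(d,a_t)-\lambda$. When it equals 1, which happens after finitely many breakpoints, the solution satisfies the condition of Remark 1 for (I).

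## 9. The Shocks of Burgers' Equation

In this section $|\cdot|$ is the Euclidean norm, and $X$ is fractional Brownian motion on $\mathbb R^m$ with $E(X(s)-X(t))^2=|s-t|^{2\theta}$. The inviscid Burgers equation with initial potential $X$ has the Hopf–Lax solution $-\nabla_xU$, where

$$U(x,\tau)=\max_s\Big\{X(s)-\frac{|x-s|^2}{2\tau}\Big\}.\tag{13}$$

This is the adhesion model of cosmology [21]. For $m=1$ and $\theta=\frac12$ its shocks are known to be discrete [12, 22]. We know of no earlier proof in the other cases.

**Theorem 4.** *Let $m\ge1$ and $0<\theta<1$. Almost surely, as $(x,\tau)$ ranges over any compact subset of $\mathbb R^m\times(0,\infty)$, only finitely many points $s$ attain the maximum in* (13). *Hence at every time $\tau>0$ space is divided into a locally finite family of convex cells, in each of which the velocity is $(x-s)/\tau$ for a fixed $s$. For $m=1$ the shocks are isolated.*

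*Proof.* Write $X(t)=\xi(a_t)$ with

$$a_t(\omega)=c_0(e^{i\omega\cdot t}-1)|\omega|^{-\theta-m/2},$$

in the real Hilbert space of square integrable functions $u$ with $u(-\omega)=\overline{u(\omega)}$.

Let $D$ be a closed ball. Let $\psi(x)$ be $|x|$ times an even smooth cutoff equal to 1 on $D-D$. Then $\psi(x)=\int\hat\psi(\omega)e^{i\omega\cdot x}d\omega$, with $\hat\psi$ real and $|\hat\psi(\omega)|\le C(1+|\omega|)^{-m-1}$. Put

$$w_s(\omega)=-c_0^{-1}\hat\psi(\omega)\,|\omega|^{\theta+m/2}e^{i\omega\cdot s}.$$

Since $\theta<1$, these functions are square integrable, and $\|w_s-w_t\|\le C|s-t|^{1-\theta}$. Moreover

$$(w_s,a_s-a_t)=\psi(t-s)=|t-s|\qquad(s,t\in D).$$

Thus $\{a_t:t\in D\}$ has corners with respect to $|s-t|$. By (2), almost surely the sets $V(L)$ are finite for all $L$ and all balls of integer radius about the origin.

Almost surely $X(s)=o(|s|^2)$ at infinity. For $(x,\tau)$ in a compact set, the maximum points of (13) therefore lie in one such ball. On that ball the functions $s\mapsto|x-s|^2/2\tau$ have a common Lipschitz constant $L$, so all the maximum points lie in $V(L)$. Finally, the condition that one $s$ is at least as good as another is a linear inequality in $x$, so the cells are convex. QED.

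## References

[1] PHILIP, J.: A quadratic programming algorithm. Z. Wahrscheinlichkeitstheorie verw. Geb. **5**, 55–70 (1966).

[2] — A quadratic programming method with error estimates for approximate solutions. Z. Wahrscheinlichkeitstheorie verw. Geb. **1**, 301–314 (1963).

[3] MAIRAL, J., and B. YU: Complexity analysis of the Lasso regularization path. Proc. ICML (2012).

[4] LI, Y., and Y. SINGER: The well-tempered Lasso. Proc. ICML (2018).

[5] SHARMA, D.: Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887 (2026).

[6] FLINTH, A., F. DE GOURNAY, and P. WEISS: On the linear convergence rates of exchange and continuous methods for total variation minimization. Math. Programming **190** (2021).

[7] DENOYELLE, Q., V. DUVAL, G. PEYRÉ, and E. SOUBIES: The sliding Frank–Wolfe algorithm and its application to super-resolution microscopy. Inverse Problems **36** (2020).

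[8] TSIRELSON, B. S.: A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location, I–III. Theory Probab. Appl. **27** (1982), **30** (1985), **31** (1986).

[9] MEYER, M., and M. WOODROOFE: On the degrees of freedom in shape-restricted regression. Ann. Statist. **28** (2000).

[10] POLYANSKIY, Y., and Y. WU: Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244 (2020).

[11] HAN, Y., Y. SHEN, and Y. WU: Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566 (2026).

[12] GROENEBOOM, P.: Brownian motion with a parabolic drift and Airy functions. Probab. Theory Related Fields **81** (1989).

[13] ABRAMSON, J., and S. N. EVANS: Lipschitz minorants of Brownian motion and Lévy processes. Probab. Theory Related Fields **158** (2014).

[14] BOGACHEV, V. I.: Gaussian measures. Providence: Amer. Math. Soc. 1998.

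[15] VITALE, R. A.: The Wills functional and Gaussian processes. Ann. Probab. **24** (1996).

[16] MOURTADA, J.: Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279 (2023).

[17] HAUSSLER, D.: Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory A **69** (1995).

[18] DADUSH, D., and N. HÄHNLE: On the shadow simplex method for curved polyhedra. Discrete Comput. Geom. **56** (2016).

[19] SINAI, YA. G.: Statistics of shocks in solutions of inviscid Burgers equation. Comm. Math. Phys. **148** (1992).

[20] MOLCHAN, G.: The inviscid Burgers equation with fractional Brownian initial data: the dimension of regular Lagrangian points. J. Stat. Phys. **167** (2017).

[21] VERGASSOLA, M., B. DUBRULLE, U. FRISCH, and A. NOULLEZ: Burgers' equation, Devil's staircases and the mass distribution for large-scale structures. Astron. Astrophys. **289** (1994).

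[22] AVELLANEDA, M., and W. E: Statistical properties of shocks in Burgers turbulence. Comm. Math. Phys. **172** (1995).
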